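\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{exmp}[defn]{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\occ}{\mathsf{occ}}
\newcommand{\Attr}{\mathsf{Attr}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Top}{\mathsf{top}}
\newcommand{\Del}{\mathsf{Del}}
\newcommand{\guard}{\mathsf{guard}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\upc}{{\uparrow}}
\newcommand{\lsq}{/\!\!/}

\title{Reduction of Boolean Equation Systems\\ through Deferred Consequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
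Reniers and Willemse proved that closed Boolean equation systems with bisimilar structure graphs have the same solution. We replace bisimilarity by a coarser preorder, \emph{deferred consequence}, on finite open or closed systems. It contains consistent consequence and, on parity games, delayed simulation and governed stuttering bisimilarity. We show that every deferred consequence respects the solution in all environments and has an explicit quotient with one equation per equivalence class. This includes delayed simulation, for which ordinary merging is known to fail; our quotient avoids the failure by using nested right-hand sides. For systems in standard recursive form, a deferred consequence containing the three earlier relations is computable in polynomial time. We give arbitrarily large systems that it reduces to at most two equations, although the earlier relations together identify no two variables.
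\end{abstract}

\section{Introduction}

A \emph{Boolean equation system}~\cite{Mad97} is a sequence of least and greatest fixed-point equations over the Booleans. Model checking and equivalence checking problems translate into such systems, and the translations inherit the size of the underlying state spaces. It is therefore useful to recognise from the structure of a system that two of its variables have the same value, and to keep only one of them.

Reniers and Willemse~\cite{RW10} associated a \emph{structure graph} with every closed equation system. Their main theorem says that bisimilar nodes have the same solution, so that a system can be replaced by its bisimulation quotient. Three coarser relations are known to respect the solution, and each relaxes a different aspect of bisimilarity. \emph{Consistent consequence}~\cite{GW12} compares right-hand sides up to propositional reasoning. \emph{Governed stuttering bisimilarity}~\cite{CKW12,CKW18} lets several steps match a single one. \emph{Delayed simulation}~\cite{FW06} lets the rank of an equation be matched at a later moment. The last two are defined for parity games, that is, for closed systems in \emph{standard recursive form (SRF)}.

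There are two obstacles to using all three relaxations at once. Delayed simulation compares two plays step by step, whereas stuttering destroys their alignment. Moreover, delayed simulation is hard to exploit even on its own. Fritz and Wilke~\cite{FW06} showed that merging equivalent states can change the language of an alternating parity automaton, and they turned to finer, \emph{biased} relations in order to obtain quotients.

We deal with the first obstacle by asking only that certain attractors preserve upward closed sets. A relation with this property is called a \emph{deferred consequence}. We deal with the second by placing \emph{guards} in the quotient. These are nested formulae in which the two players may jump to comparable classes, with precedence decided by rank. Our results are as follows.
\begin{itemize}
\item Every deferred consequence respects the solution of an open or closed system in every environment. If it has $k$ classes and the system has size $m$, there is an explicit quotient with $k$ equations, of size $O(m+k^2)$ when subformulae are shared, that has the same solution in every environment (Theorem~\ref{thm:main} and Lemma~\ref{lem:size}). For delayed simulation the size is $O(k^2)$.
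\item A locally defined subclass, the \emph{deferred simulations}, already covers bisimilarity and the three relations above (Theorem~\ref{thm:known}). For open or closed systems in SRF with $n$ variables and $d$ ranks, the largest deferred simulation is computable in time $O(dn^3m)$ (Theorem~\ref{thm:alg}).
\item The gain over the preorder generated by the three earlier relations is unbounded (Theorem~\ref{thm:gap}).
\item An alternating parity automaton has an equivalent one with one state per class of delayed simulation equivalence, provided that the new transitions may mix $\wedge$ and $\vee$ (Corollary~\ref{cor:aut}).
\end{itemize}

\paragraph{Related Work.}
Keiren, Reniers and Willemse~\cite{KRW12} extended the theorem of~\cite{RW10} to open systems. Consistent consequence, due to Gazda and Willemse~\cite{GW12}, is the preorder version of Willemse's consistent correlations~\cite{Wil10}; deciding either is coNP-complete. Cranen, Keiren and Willemse~\cite{CKW18} arranged the equivalences on parity games in a lattice. Its maximal elements below equality of winners are delayed simulation equivalence and governed stuttering bisimilarity. They construct a quotient for the latter. For the former they give a coinductive definition, following Namjoshi~\cite{Nam97}, and our local conditions are in the same spirit. Comparing two games by moving in one of them at a time goes back at least to Santocanale~\cite{San02}.

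Quotients modulo delayed simulation are known for B\"uchi automata~\cite{EWS05}, for deterministic parity automata~\cite{LT20}, and for the biased relations of~\cite{FW06}. From this line of work we take the idea of giving a class the least rank of its members. The view of a quotient as permitting jumps along a preorder is used by Clemente~\cite{Cle11}, among others. To our knowledge, offering jumps to both players in order of rank is new. Our inductions follow Zielonka's recursive decomposition of parity games~\cite{Zie98}.

A polynomial-time algorithm for parity games has recently been reported; see the account in~\cite{JC26}. We do not use it. Such an algorithm decides equality of solutions in closed systems. For open systems, equality in all environments is coNP-hard, since it includes equivalence of positive formulae~\cite{BHR84}. Our quotient is constructed once and is valid in all environments.

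\paragraph{Outline.}
Section~\ref{sec:prelim} recalls equation systems and their games. Section~\ref{sec:rel} introduces the new relations, compares them with the earlier ones, and gives the algorithm. Section~\ref{sec:main} defines the quotients and proves the main theorem. Two applications follow in Section~\ref{sec:app}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\begin{defn}
An \emph{equation system} $\E$ consists of a finite set $V$ of \emph{bound} variables and, for each $X\in V$, a natural number $\rank(X)$ and a formula $f_X$ built from variables, $\true$, $\false$, $\wedge$ and $\vee$. It denotes the sequence of equations $(\sigma X=f_X)$ in order of non-decreasing rank, where $\sigma=\nu$ if $\rank(X)$ is even and $\sigma=\mu$ otherwise.
\end{defn}

Every sequence of equations takes this form once its blocks of equal sign are numbered as in~\cite{RW10}. We write $\occ(f)$ for the set of variables in $f$, and put $N=V\cup\bigcup_X\occ(f_X)$. The variables in $N\setminus V$ are \emph{free}, and $\E$ is \emph{closed} if there are none. The system is in SRF if each $f_X$ is a disjunction or a conjunction of a non-empty set of variables; we call $X$ \emph{disjunctive} or \emph{conjunctive} accordingly. For $M\subseteq N$, we write $M\models f$ if $f$ holds when exactly the variables in $M$ are true.

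The \emph{structure graph} has variables, constants and subformulae as nodes. A compound formula is labelled by its main operator and points to its operands, with repetitions of that operator flattened. A bound variable $X$ is labelled by its rank. It takes over the operator and operands of $f_X$, or points to $f_X$ if that is atomic. Constants and free variables are labelled by their names. We follow~\cite{KRW12}, where flattening stops at variables. A \emph{bisimulation} preserves labels and matches edges in both directions. The \emph{size} of a system counts the nodes and edges of its syntax graph, with equal subformulae shared.

We use the game description of the solution $\sem{\E}\eta$ in an environment $\eta$. Positions are variables and occurrences of subformulae. Play moves from an occurrence of a variable to that variable, and from a bound variable $X$ to $f_X$. Player Even (she) chooses an operand at a disjunction, and player Odd (he) at a conjunction. A play ending in a constant or a free variable is won by Even iff that is true under $\eta$. An infinite play is won by Even iff the least rank visited infinitely often is even. This game is determined, and $\sem{\E}\eta(X)=\true$ iff Even wins from $X$~\cite{Mad97,Zie98}. If $M\models f$, then Even can \emph{steer} the play from $f$ to $\true$ or to a variable in $M$, by choosing subformulae that hold in $M$. If $M\not\models f$, then Odd can steer it to $\false$ or to a variable outside $M$.

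\begin{defn}
For $U,W\subseteq N$, the \emph{attractor} $\Attr(U,W)$ is the least set $A\supseteq U$ that contains every $X\in W\cap V$ with $A\models f_X$.

An \emph{interval} is a pair $(U,W)$ with $U\subseteq W\subseteq N$ and $W\setminus U\subseteq V$. In its game, a play stops as soon as it is at a variable outside $W\setminus U$, and Even then wins iff that variable is in $U$. The set of variables from which she wins is $\Win(U,W)$.

If $U\neq W$, then $\Top(U,W)$ is the set of variables of least rank in $W\setminus U$. Such an interval is \emph{even} if this rank is even and $W\models f_X$ for all $X\in W\setminus U$.
\end{defn}

From $\Attr(U,W)$, Even can force the play to $U$ or to $\true$ while staying in $W$. For an interval we have $U\subseteq\Attr(U,W)\subseteq\Win(U,W)\subseteq W$.

The \emph{dual} system $\E^d$ is obtained by exchanging $\wedge$ with $\vee$ and $\true$ with $\false$, and adding one to all ranks. Thus $M\models f^d$ iff $N\setminus M\not\models f$. The dual of the interval $(U,W)$ is the interval $(N\setminus W,N\setminus U)$ of $\E^d$. Its game is the original one with the players exchanged, so its winning set is $N\setminus\Win(U,W)$. Dualising twice shifts all ranks by two, which affects none of our notions.

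\begin{lem}\label{lem:games}
Let $(U,W)$ be an interval.
\begin{enumerate}
\item If $U\subseteq U'\subseteq W$, then $\Win(U,W)\subseteq\Win(U',W)$.
\item If $U\subseteq U'\subseteq\Win(U,W)\subseteq W'\subseteq W$, then $\Win(U',W')=\Win(U,W)$.
\item If $(U,W)$ is even, $U'=\Attr(U\cup\Top(U,W),W)$ and $\Win(U',W)=W$, then $\Win(U,W)=W$.
\end{enumerate}
\end{lem}
\begin{proof}
The first item is immediate. For the second, a winning strategy for $(U,W)$ never leaves $\Win(U,W)$, so it also wins for $(U',W')$. Conversely, a winning strategy for $(U',W')$ can be continued from $U'$ by one for $(U,W)$.

For the third, Even follows her winning strategy for $(U',W)$ until $U'$ is reached. She then attracts the play to $U\cup\Top(U,W)$. From $\Top(U,W)$ she steers into $W$ and starts again. Finite plays are won by her. An infinite play either visits $\Top(U,W)$ infinitely often or eventually follows a winning strategy for $(U',W)$.
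\end{proof}

\section{Deferred Consequence for Boolean Equation Systems}\label{sec:rel}

We first state the property on which our main theorem rests. We then give local conditions that imply it, and use these both for the comparison with earlier work and for the algorithm.

\subsection{Deferred Consequence}

Let $R\subseteq V\times V$. A set $M\subseteq N$ is \emph{consistent} (with $R$) if $X\in M$ and $X\,R\,Y$ imply $Y\in M$. An interval is consistent if both its sets are. A set is consistent with $R$ iff its complement is consistent with $R^{-1}$.

\begin{defn}
A relation $R\subseteq V\times V$ is a \emph{deferred consequence} if the following holds both for $R$ in $\E$ and for $R^{-1}$ in $\E^d$. For every consistent interval $(U,W)$:
\begin{enumerate}
\item[(C1)] $\Attr(U,W)$ is consistent;
\item[(C2)] if $(U,W)$ is even, then $\Attr(U\cup\Top(U,W),W)$ is consistent.
\end{enumerate}
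A relation $R$ is \emph{lock-step} if, for all $X\,R\,Y$ and all consistent $M$, $M\models f_X$ implies $M\models f_Y$.
\end{defn}

These conditions involve no alternation of fixed points, and related variables may have different ranks and signs. A set is consistent with a union of relations iff it is consistent with each of them. Hence any union of deferred consequences is again one. The reflexive transitive closure of $R$ has the same consistent sets as $R$, so the largest deferred consequence is a preorder.

\subsection{Deferred Simulation}

For $T\subseteq V\times V$ and $M\subseteq N$, put
\[
T[M]=(M\setminus V)\cup\{Y\mid X\,T\,Y\text{ for some }X\in M\},
\]
and abbreviate $T[\{X\}]$ to $T[X]$. We write $f\Rightarrow_T g$ if $M\models f$ implies $T[M]\models g$ for all $M\subseteq N$.

\begin{defn}\label{def:sim}
For $R\subseteq V\times V$ and a number $p$, let $\Del_p(R)$ be the least $T\subseteq R$ that contains every $(X,Y)\in R$ satisfying at least one of
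\[
\rank(X)<p,\qquad \rank(Y)\le p,\qquad
f_X\Rightarrow_T f_Y,\qquad f_X\Rightarrow_T Y,\qquad X\Rightarrow_T f_Y .
\]
The relation $R$ is a \emph{deferred simulation} if the following holds both for $R$ in $\E$ and for $R^{-1}$ in $\E^d$. Whenever $X\,R\,Y$:
\begin{enumerate}
\item[(S1)] if $M\models f_X$, then $Y\in\Attr(R[M],R[X])$;
\item[(S2)] if $p=\rank(X)$ is even, then $(X,Y)\in\Del_p(R)$.
\end{enumerate}
\end{defn}

Condition (S1) lets $Y$ match a step of $X$ by any number of steps. It suffices to check it for minimal $M$. Condition (S2) lets the rank of $X$ be accounted for later, after moves on either side or on both. Both conditions are monotone in $R$, so there is a largest deferred simulation.

\begin{lem}\label{lem:local}
Every deferred simulation is a deferred consequence.
\end{lem}
\begin{proof}
By symmetry it suffices to treat $R$ in $\E$. Let $(U,W)$ be consistent, $U_0\subseteq W$ and $A=\Attr(U_0,W)$. We claim that $A$ is consistent provided that $R[U_0]\subseteq A$. Build $A$ from $U_0$ one variable at a time. Suppose that the current set $M$ satisfies $R[M]\subseteq A$, and that $X\in W$ is added because $M\models f_X$. As $R[X]\subseteq W$, condition (S1) gives $R[X]\subseteq\Attr(A,W)=A$. This proves the claim. Taking $U_0=U$ gives (C1).

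For (C2), let $(U,W)$ be even with least rank $p$, and take $U_0=U\cup\Top(U,W)$. Build $\Del_p(R)$ one pair at a time. We show that the current relation $T$ always satisfies $T[W]\subseteq A$. Initially $T[W]=W\setminus V\subseteq U$. Let $(X,Y)$ be added, with $X\in W$ and hence $Y\in W$. If $X\in U$, then $Y\in U$. If $\rank(Y)\le p$, then $Y\in U_0$. Otherwise $\rank(X)\ge p$, so one of the three implications holds. Since $W$ satisfies both $X$ and $f_X$, the set $T[W]$ satisfies $Y$ or $f_Y$. In both cases $Y\in A$.

Condition (S2) now gives $R[\Top(U,W)]\subseteq A$, and the claim applies.
\end{proof}

\subsection{Comparison with Earlier Relations}

A \emph{consistent consequence}~\cite{GW12} is a lock-step relation that relates only variables of equal rank. Its reflexive transitive closure is again one, so we take it to be a preorder. For the next two notions, $\E$ is closed and in SRF. Even owns the disjunctive variables, Odd owns the conjunctive ones, and the successors of $X$ are the members of $\occ(f_X)$.

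A \emph{governed stuttering bisimulation}~\cite{CKW18} is an equivalence $R$ such that $X\,R\,Y$ implies:
\begin{enumerate}
\item[(i)] $\rank(X)=\rank(Y)$;
\item[(ii)] if $X$ has a successor in a class $C\neq R[X]$, then the owner of $X$ can force the play from $Y$ to $C$, staying in $R[X]$ until then;
\item[(iii)] a player can keep the play in $R[X]$ forever from $X$ iff that player can do so from $Y$.
\end{enumerate}

The \emph{delayed simulation game}~\cite{FW06,CKW18} is played on pairs $(X,Y)$. In a round, both components move to a successor. First Spoiler moves $X$ if it is disjunctive and $Y$ if it is conjunctive. Then Duplicator makes the remaining moves. The \emph{level} of a pair is the smaller of its ranks. A pair with ranks $(a,b)$ is \emph{bad} if $a<b$ and $a$ is even, or $b<a$ and $b$ is odd. Duplicator wins if every bad pair is eventually followed by a pair that is not bad and has no greater level. The cited papers express this by recording the least unanswered level, the \emph{obligation}, and asking that it be cleared infinitely often. The two formulations agree because an obligation can decrease only finitely often without being cleared.

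We call $R$ a \emph{delayed simulation} if Duplicator can win from each of its pairs while keeping the play in $R$. The winning condition passes to suffixes. Hence the set of all pairs won by Duplicator, which is the delayed simulation preorder, is the largest such relation.

\begin{thm}\label{thm:known}
Bisimilarity of structure graphs, restricted to $V$, is a consistent consequence. Consistent consequences are lock-step deferred simulations. On closed systems in SRF, delayed simulations are lock-step deferred simulations, and governed stuttering bisimulations are deferred simulations.
\end{thm}
\begin{proof}
Let $M$ be consistent with bisimilarity. Bisimilar variables have the same value in $M$. By induction on formulae, so do any two bisimilar nodes. Bisimilar bound variables have the same rank, the same operator and matching operands, so their right-hand sides agree in $M$. This proves the first statement.

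Each of the three notions is preserved when $(\E,R)$ is replaced by $(\E^d,R^{-1})$. It therefore suffices to verify (S1) and (S2) in $\E$. Condition (S2) is trivial when related variables have equal ranks. Also, if $f_X\Rightarrow_R f_Y$ for all $X\,R\,Y$, then $R$ is lock-step and satisfies (S1).

\emph{Consistent consequence.} As $R$ is a preorder, $R[M]$ is consistent and contains $M$. So $M\models f_X$ implies $R[M]\models f_X$, and hence $R[M]\models f_Y$.

\emph{Delayed simulation.} The minimal sets satisfying $f_X$ are the singletons of successors if $X$ is disjunctive, and the set of all successors otherwise. Inspection of the four combinations of owners shows that Duplicator can force the next pair into a relation $T$ iff $f_X\Rightarrow_T f_Y$. Taking $T=R$ gives (S1) and the lock-step property.

Suppose that $X\,R\,Y$, that $p=\rank(X)$ is even, and that $(X,Y)\notin\Del_p(R)$. At a pair of $R\setminus\Del_p(R)$, Spoiler can ensure that the next pair is outside $\Del_p(R)$. Against Duplicator's winning strategy this produces a play inside $R\setminus\Del_p(R)$. On it, all left ranks are at least $p$ and all right ranks exceed $p$. Its first pair has level $p$, and all its pairs of level at most $p$ are bad. So Duplicator loses, a contradiction.

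\emph{Governed stuttering bisimulation.} Let $X\,R\,Y$, let $K=R[X]$, and let $M$ be minimal with $M\models f_X$. If $M$ meets $K$, then $Y\in R[M]$. Assume that it does not. If $X$ is disjunctive, (S1) follows directly from (ii). If $X$ is conjunctive, then $M=\occ(f_X)$, so every play from $X$ leaves $K$ at once. By (ii), every other class that receives an edge from $K$ contains a successor of $X$, and thus lies in $R[M]$. From a variable in $K\setminus\Attr(R[M],K)$, Odd can therefore keep the play in $K$ forever. By (iii), $Y$ is not such a variable.
\end{proof}

\subsection{Deferred Simulation for Equation Systems in SRF}

\begin{thm}\label{thm:alg}
Let $\E$ be an open or closed system in SRF of size $m$, with $n=|N|$ variables and $d$ distinct ranks. Its largest deferred simulation can be computed in time $O(dn^3m)$.
\end{thm}
\begin{proof}
Start with $R=V\times V$. In each round, delete all pairs that violate (S1), (S2) or their duals with respect to the current $R$. By monotonicity, this stops at the largest deferred simulation after at most $n^2+1$ rounds. The dual conditions have the same cost as (S1) and (S2).

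For (S2), we compute $\Del_p(R)$ as the least solution of positive Boolean equations. There is an unknown for each statement $X\,T\,Y$. For $X,Y\in V$ and $s\in N$, there are also unknowns $\alpha(s,Y)$ for $T[s]\models f_Y$ and $\beta(X,s)$ for $s\in T[\occ(f_X)]$. Their equations have size $O(|\occ(f_Y)|)$ and $O(|\occ(f_X)|)$, respectively. The implication $X\Rightarrow_T f_Y$ is $\alpha(X,Y)$. The other two are expressed as follows.
\[
\begin{array}{l|cc}
 & f_X\Rightarrow_T f_Y & f_X\Rightarrow_T Y\\ \hline
X\text{ disjunctive} & \bigwedge_{s\in\occ(f_X)}\alpha(s,Y) & \bigwedge_{s\in\occ(f_X)}(Y\in T[s])\\[2pt]
X\text{ conjunctive} & f_Y\text{ with each $s$ replaced by }\beta(X,s) & \beta(X,Y)
\end{array}
\]
The equations have total size $O(nm)$, and propagating true values finds their least solution in linear time. So (S2) costs $O(dnm)$ per round.

For (S1), there are at most $m$ pairs $(X,M)$ with $M$ minimal for $f_X$. For each we store $\Attr(R[M],R[X])$. We recompute it, in time $O(m)$, only when one of its arguments has shrunk, which happens at most $2n$ times. This costs $O(nm^2)$ in total, which is $O(n^3m)$ because $m=O(n^2)$. Computing the arguments and testing membership in the stored sets takes $O(nm)$ per round.
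\end{proof}

\section{Preservation of the Solution under Deferred Consequence}\label{sec:main}

Fix a deferred consequence $R$, and let $\sqsubseteq$ be its reflexive transitive closure. The \emph{classes} of $R$ are those of ${\sqsubseteq}\cap{\sqsupseteq}$, ordered by $\sqsubseteq$. We write $[X]$ for the class of $X$, and $\upc P$ for the set of variables above some member of $P\subseteq V$. A consistent set is a union of classes and free variables. The \emph{rank of a class} is the least rank of its members.

\subsection{Quotienting}

The $i$-th \emph{layer} of a class $D$ is the set of classes
\[
L_i(D)=\begin{cases}
\{E\mid \rank(E)=i,\ E\sqsubseteq D\} & \text{if $i$ is even},\\
\{E\mid \rank(E)=i,\ D\sqsubseteq E\} & \text{if $i$ is odd}.
\end{cases}
\]
Let $u=(u_E)$ be a family of formulae indexed by classes. We write $f[u]$ for the result of replacing each bound variable $Y$ in $f$ by $u_{[Y]}$. Guards are defined by $\guard^u_0(D,t)=t$ and
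\[
\guard^u_{q+1}(D,t)=\begin{cases}
\guard^u_q\bigl(D,\ t\vee\bigvee_{E\in L_q(D)}u_E\bigr) & \text{if $q$ is even},\\
\guard^u_q\bigl(D,\ t\wedge\bigwedge_{E\in L_q(D)}u_E\bigr) & \text{if $q$ is odd},
\end{cases}
\]
where an empty layer leaves $t$ unchanged. A play from $\guard^u_q(D,t)$ meets the layers $0,\dots,q-1$ in this order. In an even layer, Even may \emph{jump} down to a class of that rank. In an odd layer, Odd may jump up. If both always decline, the play reaches $t$.

\begin{defn}\label{def:quot}
For each class $C$, take a fresh variable $Z_C$ of rank $q=\rank(C)$. The \emph{quotient} $\E/R$ has the equations
\begin{align*}
\mu Z_C&=\bigvee_{D\sqsubseteq C}G_q(D), &
G_q(D)&=\guard^Z_q\Bigl(D,\bigvee_{X\in D}f_X[Z]\Bigr) && \text{if $q$ is odd},\\
\nu Z_C&=\bigwedge_{D\sqsupseteq C}G_q(D), &
G_q(D)&=\guard^Z_q\Bigl(D,\bigwedge_{X\in D}f_X[Z]\Bigr) && \text{if $q$ is even}.
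\end{align*}
If $R$ is lock-step, choose any representative $X_C$ of each class $C$. The \emph{lock-step quotient} $\E\lsq R$ has the equations
\[
\sigma Z_C=f_{X_C}[e],\qquad\text{where}\quad e_D=\guard^e_{\rank(D)}(D,Z_D).
\]
\end{defn}

The formula $e_D$ is well defined, since it refers to $e_E$ only when $\rank(E)<\rank(D)$. If $R$ relates only variables of equal rank, then $e_D=Z_D$. For bisimilarity, the lock-step quotient therefore just merges equivalent variables. Both constructions commute with duality: the quotient of $\E^d$ by $R^{-1}$ is the dual of the quotient of $\E$ by $R$.

\begin{exmp}
In $(\nu X=X)\,(\mu Y=Y\vee X)\,(\mu Y'=Y)$, the preorder with classes $\{X\}\sqsubset C=\{Y,Y'\}$ is a delayed simulation. Merging with representative $Y'$ gives $\mu Z_C=Z_C$, whose solution is wrongly $\false$. The guard is $e_C=Z_C\vee Z_{\{X\}}$, and $\mu Z_C=e_C$ has the correct solution $\true$.
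\end{exmp}

\begin{lem}\label{lem:size}
Let $\E$ have size $m$, and let $R$ have $k$ classes. Up to logical equivalence of right-hand sides, both quotients have size $O(m+k^2)$ and can be constructed from $\E$ and $R$ in polynomial time. If $\E$ is closed and in SRF, the lock-step quotient has size $O(k^2)$.
\end{lem}
\begin{proof}
The layers of a class contain at most $k$ classes in total, so all layers together have size $O(k^2)$. The substituted right-hand sides add $O(m)$. For a closed system in SRF, each $f_{X_C}[e]$ has at most $k$ distinct operands. This settles $\E\lsq R$.

For $\E/R$, monotonicity in $t$ gives
\[
\guard^Z_q(D,t)\equiv\guard^Z_q(D,\false)\vee\bigl(\guard^Z_q(D,\true)\wedge t\bigr).
\]
By this identity, the two guards with a constant argument for $q+1$ are obtained from those for $q$ and the layer $L_q(D)$ with a constant number of new nodes. None are needed if that layer is empty. Each of the at most $k^2$ formulae $G_q(D)$ then needs a constant number of further nodes, and each equation refers to at most $k$ of them.
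\end{proof}

\subsection{Decomposition into Consistent Intervals}

The next two lemmata show that a winning set can be taken apart without ever splitting a class.

\begin{lem}\label{lem:consistent}
If $(U,W)$ is a consistent interval, then $\Win(U,W)$ is consistent.
\end{lem}
\begin{proof}
The statement is equivalent to the one for the dual interval. We prove both by induction on $|W\setminus U|$, the case $U=W$ being trivial.

Suppose that $U\models f_X$ for some $X\in W\setminus U$. By (C1), $U'=\Attr(U,W)$ is consistent, and it strictly contains $U$. Lemma~\ref{lem:games}(2) gives $\Win(U,W)=\Win(U',W)$, so the induction hypothesis applies. If $W\not\models f_X$ for some $X\in W\setminus U$, the same argument applies to the dual interval.

Otherwise $(U,W)$ or its dual is even, and we may assume the former. By (C2), $U'=\Attr(U\cup\Top(U,W),W)$ is consistent. By induction, so is $W'=\Win(U',W)$, which contains $\Win(U,W)$. If $W'=W$, then $\Win(U,W)=W$ by Lemma~\ref{lem:games}(3). If not, then $\Win(U,W)=\Win(U,W')$ by Lemma~\ref{lem:games}(2), and the induction hypothesis applies again.
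\end{proof}

\begin{lem}\label{lem:induction}
Let $\PP$ be a set of consistent intervals such that, for consistent sets $U$, $U'$ and $W$:
\begin{enumerate}
\item[(P0)] $(U,U)\in\PP$, and $(U,U'),(U',W)\in\PP$ imply $(U,W)\in\PP$;
\item[(P1)] if $X\in V\setminus U$ and $U\models f_X$, then $(U,U\cup\upc\{X\})\in\PP$;
\item[(P2)] if $(U,W)$ is an even interval and $(U\cup\upc\Top(U,W),W)\in\PP$, then $(U,W)\in\PP$.
\end{enumerate}
Then $\PP$ contains every consistent interval $(U,W)$ with $\Win(U,W)=W$.
\end{lem}
\begin{proof}
We use induction on $|W\setminus U|$, and assume $U\neq W$. By Lemma~\ref{lem:games}(1) and the induction hypothesis,
\begin{equation}\label{eq:upper}
(U',W)\in\PP\quad\text{for every consistent $U'$ with }U\subsetneq U'\subseteq W.
\end{equation}
Since Even wins from all of $W$, we have $W\models f_X$ for all $X\in W\setminus U$. If some such $X$ has $U\models f_X$, combine (P1), \eqref{eq:upper} and (P0). If the least rank in $W\setminus U$ is even, combine \eqref{eq:upper} and (P2).

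In the remaining case the dual interval is even. Let $W_0$ be the complement of
\[
\Attr\bigl((N\setminus W)\cup\Top(U,W),\ N\setminus U\bigr),
\]
computed in $\E^d$. Then $U\subseteq W_0\subsetneq W$, and $W_0$ is consistent by the dual of (C2). By Lemma~\ref{lem:consistent}, $U'=\Win(U,W_0)$ is consistent. If $U'=U$, then Lemma~\ref{lem:games}(3), applied in $\E^d$, gives $\Win(U,W)=U$, a contradiction. So $U\subsetneq U'\subsetneq W$. By Lemma~\ref{lem:games}(2) we have $\Win(U,U')=U'$, and hence $(U,U')\in\PP$ by induction. Now apply \eqref{eq:upper} and (P0).
\end{proof}

We apply this lemma to the games of the quotients. Their \emph{checkpoints} are the free variables, the variables $Z_D$, and the occurrences of $G_q(D)$ or $e_D$ introduced in Definition~\ref{def:quot}. A checkpoint lies \emph{over} $M\subseteq N$ if it is a free variable in $M$, or if its class $D$ is contained in $M$.

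Call a consistent interval $(U,W)$ \emph{secured} in a quotient if, from every checkpoint over $W$, Even has a strategy with the following property. The play visits only checkpoints over $W$ until it meets one over $U$, and if it never meets one, she wins it. This does not depend on the environment, because $U$ and $W$ contain the same free variables. The secured intervals satisfy (P0): Even plays one strategy after the other, and the winner of a play does not depend on a finite prefix.

\begin{lem}\label{lem:general}
The intervals secured in $\E/R$ satisfy (P1) and (P2).
\end{lem}
\begin{proof}
Let $M$ be consistent. Suppose that $M\models f_Y$ for all $Y\in D$, or that $q$ is odd and this holds for some $Y\in D$. Then Even can \emph{pass $G_q(D)$ towards $M$}: she declines all her jumps, chooses such a $Y$ if the choice is hers, and steers according to $M\models f_Y$. The play then reaches $\true$, or a variable over $M$, or, by a jump of Odd, a variable $Z_E$ with $D\sqsubseteq E$ whose rank is odd and less than $q$. Note also that from a variable $Z_C$ of even rank, Odd can move only to classes above $C$. Neither these moves nor his jumps leave a consistent set.

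\emph{(P1).} Put $U'=U\cup\upc\{X\}$. By (C1), $\Attr(U,U')$ is consistent. It contains $U$ and $X$, so it equals $U'$. Consequently $U'\models f_Y$ for every $Y\in U'\setminus U$. At checkpoints over $U'\setminus U$, Even plays as follows.
\begin{itemize}
\item From $Z_C$ of odd rank $q$ she moves to $G_q([X])$, which is possible because $[X]\sqsubseteq C$.
\item She passes $G_q([X])$ towards $U$ if $q$ is odd. She passes every other $G_q(D)$ towards $U'$.
\end{itemize}
The play stays over $U'$. Suppose that it never meets a checkpoint over $U$. If it is finite, it ends in $\true$. After a variable of odd rank, the next variable has a smaller odd rank. An infinite play therefore visits only even ranks, and Even wins it.

\emph{(P2).} Let $P=\Top(U,W)$ have rank $p$, and put $U'=U\cup\upc P$. Every class contained in $W\setminus U$ has rank at least $p$, and $\rank([X])=p$ for $X\in P$. From a checkpoint over $W\setminus U'$, Even follows her strategy for $(U',W)$ until a checkpoint over $U'$ is met. Over $U'\setminus U$ she plays as follows.
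\begin{itemize}
\item From $Z_C$ of odd rank $q$ she moves to $G_q(C)$.
\item If $q\le p$, she passes $G_q(D)$ towards $W$. This is possible because $(U,W)$ is even.
\item If $q>p$, then at $G_q(D)$ she picks $X\in P$ with $[X]\sqsubseteq D$, declines her jumps before layer $p$, and there jumps to $Z_{[X]}$. If Odd jumps first, he reaches a class contained in $W$ of rank less than $p$, which is thus contained in $U$.
\end{itemize}
The play stays over $W$. Suppose that it never meets a checkpoint over $U$, so that all ranks visited are at least $p$. If it is finite, or eventually stays over $W\setminus U'$, then Even wins it.

Otherwise it visits infinitely many checkpoints $G_q(D)$ over $U'$, since every variable over $U'\setminus U$ is followed by one. Apart from the starting position, each of these is entered from a variable of rank $q\ge p$. If $q=p$, rank $p$ has just been visited. If $q>p$, it is visited next. So $p$ is the least rank visited infinitely often, and Even wins.
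\end{proof}

\begin{lem}\label{lem:lockstep}
If $R$ is lock-step, the intervals secured in $\E\lsq R$ satisfy (P1) and (P2).
\end{lem}
\begin{proof}
If $M$ is consistent and $M\models f_{X_C}$, then from $Z_C$ Even can steer to $\true$ or to a checkpoint over $M$.

\emph{(P1).} Put $U'=U\cup\upc\{X\}$. As $R$ is lock-step, $U\models f_Y$ for all $Y\in U'\setminus U$. Even declines all her jumps. Odd's jumps go up in $\sqsubseteq$ and decrease the rank, so from $e_D$ over $U'$ the play stays over $U'$ and reaches some $Z_C$. If this is not over $U$, she steers to $\true$ or to a checkpoint over $U$.

\emph{(P2).} Take $P$, $p$ and $U'$ as in the preceding proof. From checkpoints over $W\setminus U'$, Even again uses her strategy for $(U',W)$. From $Z_C$ over $U'\setminus U$ she steers into $W$. At $e_D$ over $U'\setminus U$ she declines all jumps if $\rank(D)=p$. If $\rank(D)>p$, she declines until layer $p$, and there jumps to $e_{[X]}$ for some $X\in P$ with $[X]\sqsubseteq D$. Any intervening jump of Odd is in a layer below $p$, and so leads over $U$.

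Consider a play that never meets a checkpoint over $U$. It stays over $W$, visits only ranks at least $p$, and visits rank $p$ after every $e_D$ over $U'$. If it is finite or eventually stays over $W\setminus U'$, Even wins it. Otherwise it visits infinitely many $e_D$ over $U'$, because $Z_D$ is entered only from $e_D$. Then she wins as well.
\end{proof}

\subsection{Deferred Consequence Implies Solution Preservation}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $R$ be a deferred consequence on an open or closed equation system $\E$. For every environment $\eta$ and all bound variables $X$ and $Y$:
\begin{enumerate}
\item if $X\sqsubseteq Y$, then $\sem{\E}\eta(X)$ implies $\sem{\E}\eta(Y)$;
\item $\sem{\E}\eta(X)=\sem{\E/R}\eta(Z_{[X]})$;
\item if $R$ is lock-step, then $\sem{\E}\eta(X)=\sem{\E\lsq R}\eta(Z_{[X]})$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $U$ be the set of free variables that are true under $\eta$. The interval $(U,U\cup V)$ is consistent, and $W=\Win(U,U\cup V)$ is the set of variables in $N$ that are true in the solution. By Lemma~\ref{lem:consistent}, $W$ is consistent, which is the first item.

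By Lemma~\ref{lem:games}(2), $\Win(U,W)=W$. By Lemmata~\ref{lem:induction}, \ref{lem:general} and~\ref{lem:lockstep}, the interval $(U,W)$ is secured in the quotient under consideration. The checkpoints over $U$ are true free variables. Hence Even wins from $Z_{[X]}$ whenever $X\in W$.

For the converse, note that $R^{-1}$ is a deferred consequence on $\E^d$, and is lock-step if $R$ is. If $X\notin W$, then $X$ is true in $\E^d$ under the complemented environment. By what we have just proved, $Z_{[X]}$ is true in the quotient of $\E^d$ under that environment. This quotient is the dual of the quotient of $\E$, in which $Z_{[X]}$ is therefore false under $\eta$.
\end{proof}

The main theorem of~\cite{RW10} is a special case. Given two closed systems, rename their variables apart and take their union, keeping all ranks. This changes neither game. By Theorem~\ref{thm:known}, Lemma~\ref{lem:local} and the first item above, the solution is consistent with bisimilarity. As shown in the proof of Theorem~\ref{thm:known}, bisimilar formulae agree on every such set.

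\section{Application}\label{sec:app}

We first show that deferred simulation does more than collect the earlier relations. For $n\ge1$, let $\E_n$ have the right-hand sides
\[
f_{X_0}=X_n\vee B,\qquad f_{X_i}=X_{i-1}\quad(1\le i\le n),\qquad f_B=B.
\]
The variable $X_0$ has rank $1$ and $B$ has rank $2$. For $i\ge1$, the rank of $X_i$ is $2$ if $i$ is odd and $3$ if $i$ is even. Thus $\E_n$ is a cycle with one exit, on which the ranks $2$ and $3$ are always overruled a little later.

\begin{thm}\label{thm:gap}
On $\E_n$, the preorder generated by all consistent consequences, delayed simulations and governed stuttering bisimulations has $n+2$ classes. The largest deferred simulation has at most two.
\end{thm}
\begin{proof}
Order the variables by $X_n<\dots<X_0<B$. For the first claim it suffices to show that each of the earlier relations is contained in $\le$.

From $(X_i,X_j)$ with $i<j$, and from $(B,X_j)$, Spoiler can reach $(B,X_0)$ in $j$ rounds. This pair is bad and has level $1$. From then on the left rank is $2$, so every pair of level at most $1$ is bad. Hence no delayed simulation contains these pairs. A consistent consequence is a delayed simulation, since Duplicator can stay inside it and it has no bad pairs.

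In a governed stuttering bisimulation, $X_0$ is alone in its class because of its rank. Every edge other than the loop at $B$ changes the rank, and so leaves its class. By (iii), $B$ is alone too. By (ii), relating $X_i$ to $X_j$ for $0<i<j$ would relate $X_{i-1}$ to $X_{j-1}$, and eventually $X_0$ to $X_{j-i}$. So the relation is the identity.

For the second claim, let $R$ be the equivalence with classes $K=\{X_0,\dots,X_n\}$ and $\{B\}$. The pair $(B,B)$ clearly meets all conditions of Definition~\ref{def:sim}. For pairs in $K$, condition (S1) is trivial if $M$ meets $K$, and in $\E_n^d$ this is always so. In the remaining case $B\in M$, and $\Attr(\{B\},K)\supseteq K$. For (S2), $X_0$ has the least rank, so $(X_i,X_0)\in\Del_p(R)$ for $p=\rank(X_i)$. The clause $X\Rightarrow_T f_Y$ then gives $(X_i,X_j)\in\Del_p(R)$ by induction on $j$. The same argument applies in $\E_n^d$.
\end{proof}

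Up to repeated operands, the quotient by this relation is
\[
(\mu Z_K=Z_K\vee Z_{\{B\}})\ (\nu Z_{\{B\}}=Z_{\{B\}}),
\]
from which we read off that all $n+2$ variables are true.

Our second application is to the setting of~\cite{FW06}. An \emph{alternating parity automaton} over a finite alphabet $\Sigma$ has finitely many ranked states, an initial state $s_0$, and a positive formula $\delta(s,a)$ over states for every state $s$ and letter $a$. It accepts an infinite word if Even wins the game that evaluates these formulae letter by letter from $s_0$. Call it \emph{simple} if each $\delta(s,a)$ is a non-empty conjunction or disjunction of states. Delayed simulation on a simple automaton is defined as in Section~\ref{sec:rel}, except that Spoiler starts each round by naming the letter to be read on both sides.

\begin{cor}\label{cor:aut}
Let $\mathcal A$ be a simple alternating parity automaton with $k$ classes of delayed simulation equivalence. There is an alternating parity automaton with $k$ states and no new ranks that accepts the same language. Its transition formulae, which need not be simple, have total size $O(|\Sigma|k^2)$ when subformulae are shared.
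\end{cor}
\begin{proof}
Define $Z_C$ and $e_D$ from the delayed simulation preorder as in Definition~\ref{def:quot}, and choose representatives $s_C$. Let $\mathcal A'$ have the states $Z_C$, the initial state $Z_{[s_0]}$, and the transitions $\delta'(Z_C,a)=\delta(s_C,a)[e]$. The size bound follows as in Lemma~\ref{lem:size}.

Both languages are $\omega$-regular, so it suffices to compare them on ultimately periodic words. Represent such a word by finitely many positions $i$, each with a letter $a_i$ and a successor $i^+$, starting at $0$. Let $\E$ have the variables $(s,i)$, ranked like $s$. The right-hand side of $(s,i)$ is $\delta(s,a_i)$ with each state $t$ replaced by $(t,i^+)$. Then $\mathcal A$ accepts the word iff $(s_0,0)$ is true.

Let $R$ relate $(s,i)$ to $(t,i)$ whenever $t$ delayed simulates $s$. Duplicator's strategy, used against the letters of the word, shows that $R$ is a delayed simulation on $\E$. It is thus a lock-step deferred consequence. Its classes are the sets $C\times\{i\}$, and the layers of $C\times\{i\}$ are the copies at position $i$ of the layers of $C$. So $\E\lsq R$, with representatives $(s_C,i)$, is exactly the system associated with $\mathcal A'$ and the word. Theorem~\ref{thm:main}(3) completes the proof.
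\end{proof}

This does not contradict the negative result of~\cite{FW06}, which concerns merging within the class of automata whose states are purely existential or purely universal.

\section{Conclusions}\label{sec:concl}

Propositional reasoning, stuttering and delayed matching of ranks can be combined in one preorder that respects the solution of an equation system in every environment. Guards turn this preorder into a quotient with one equation per class. They rely on nested right-hand sides, the feature that structure graphs were introduced to capture.

Some limits remain. The general quotient bounds the number of equations by $k$, but its total size $O(m+k^2)$ need not be smaller than that of the input. Our algorithm computes the largest deferred simulation of a system in SRF; we give no efficient algorithm for the largest deferred consequence. Its running time is also well above that of bisimulation minimisation, and we have not evaluated it experimentally. Finally, our inductions use finiteness, so an extension to parameterised Boolean equation systems would need a further argument.

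\end{document}
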